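\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\CC}{\mathfrak{C}}
\newcommand{\LL}{\mathfrak{L}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\title{On the distance between exchangeable and extendible\\ extreme-value copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $2\le n\le d<m\le\infty$ we study how well the $n$-margin of an exchangeable
$d$-variate extreme-value copula can be approximated by the $n$-margin of an exchangeable
$m$-variate one. The worst-case error in total variation is computed exactly. In the
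conditionally iid case $m=\infty$ it equals $1-\prod_{j<n}(1-j/d)$, the constant of the
classical finite de Finetti theorem, although the approximation has to remain an
extreme-value copula. In the uniform distance the worst-case error is $n\,(1/d-1/m)$ up to
universal constant factors. Moreover, for every exchangeable extreme-value copula $C$, in
any dimension, some conditionally iid extreme-value copula lies between $C$ and $C^{1-1/e}$.
\end{abstract}

\section{Introduction}
A probability law on $\IR^n$ is called \emph{$d$-extendible} if it is the $n$-margin of an
exchangeable law on $\IR^d$. By de Finetti's Theorem, the laws which are $d$-extendible for
all $d$ are the conditionally iid ones, see \cite{aldous} and the survey \cite{maisurvey}.
Finite de Finetti theorems describe what is left of this statement for fixed $d$.
\cite{df} show that a $d$-extendible law is within total variation distance
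$1-\prod_{j<n}(1-j/d)$ of a conditionally iid law, and that this constant is optimal. The
corresponding sharp bound in relative entropy is found in \cite{gjk}, who build on work of
Song, Attiah and Yu. On product sets, \cite{bobkov} obtains an error of the smaller order
$n/d$. In these results the approximating law is unrestricted, and it usually leaves the
model class one started from.

Our model class consists of the extreme-value copulas, that is, the copulas with
$C(u_1^t,\ldots,u_n^t)=C(\bm u)^t$ for all $t>0$. Let $\CC_{n,d}$ be the set of
$n$-margins of exchangeable $d$-variate extreme-value copulas, so that
\begin{equation}\label{chain}
\CC_{n,n}\supset\CC_{n,n+1}\supset\CC_{n,n+2}\supset\ldots\supset
\CC_{n,\infty}:=\bigcap_{d\ge n}\CC_{n,d}.
\end{equation}
The last set comprises the conditionally iid extreme-value copulas. Its stochastic
representation is due to \cite{ms14} and \cite{mai}, and \cite{bms} extend it to
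min-infinitely divisible sequences. The work closest to the present article is
\cite{ms20}. There it is proved that the symmetric stable tail dependence functions form a
simplex, and that the extreme points indexed by vectors with distinct positive entries
have no symmetric extension. Hence $\CC_{n,d}\neq\CC_{n,n}$ for $d>n\ge2$. The proof counts
atoms of the Pickands measure. It neither compares consecutive sets further down in
\eqref{chain} nor measures the size of the gap, which leaves the following question.
\begin{quote}
\textit{How far apart are any two of the sets in \eqref{chain}?}
\end{quote}
Let $2\le n\le d<m\le\infty$. Distribute $d$ colors as evenly as possible over $m$ balls,
and let $\tau_{n,d,m}$ be the probability that $n$ balls drawn without replacement have
different colors. For $m=\infty$ the colors drawn are iid uniform. Our main result,
Theorem~\ref{thm_tv}, is the identity
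\begin{equation}\label{main1}
\sup_{C\in\CC_{n,d}}\ \inf_{C'\in\CC_{n,m}}\TV(C,C')=1-\tau_{n,d,m}.
\end{equation}
Its two extreme cases are
\[
1-\tau_{n,d,d+1}=\frac{n\,(n-1)}{d\,(d+1)},\qquad
1-\tau_{n,d,\infty}=1-\prod_{j=1}^{n-1}\Big(1-\frac jd\Big).
\]
So every inclusion in \eqref{chain} is proper. The first one, which is the one established
in \cite{ms20}, has a gap of exactly $(n-1)/(n+1)$. For the uniform distance between
copulas, Theorem~\ref{thm_unif} gives a universal constant $c>0$ with
\begin{equation}\label{main2}
c\,n\,\Big(\frac1d-\frac1m\Big)\le
\sup_{C\in\CC_{n,d}}\ \inf_{C'\in\CC_{n,m}}\|C-C'\|_\infty
\le\frac{n-1}{e-1}\,\Big(\frac1d-\frac1m\Big).
\end{equation}
One explicit construction yields the upper bounds in both \eqref{main1} and \eqref{main2}.
On the qualitative side, we show that $\CC_{n,d+1}$ is nowhere dense in $\CC_{n,d}$, and
that only two extreme points of the simplex of \cite{ms20} extend to the next dimension.

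\subsection{Why does the classical argument not suffice?}
The proof of \cite{df} resamples the coordinates of the given random vector with
replacement. This destroys max-stability. For instance, it turns the bivariate independence
copula into $(u_1u_2+\min\{u_1,u_2\})/2$, whose diagonal is not a power function. We borrow
the resampling idea, but apply it independently to each of the infinitely many vectors in
the spectral representation of \cite{dehaan}. Max-stability is then preserved, but two new
difficulties arise. Up to $n$ different spectral vectors contribute to the maximum, so the
resampling error appears to be incurred up to $n$ times. In addition, a spectral vector
that was hidden below the maximum may exceed it after resampling. We remove the second
difficulty by a coupling adapted to the ordering of the coordinates, and the first by a
correlation inequality for the balanced urn.

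\subsection{What do the bounds mean, and what do they not cover?}
Suppose that $n$ components of an exchangeable $d$-variate extreme-value model are to be
described by an extreme-value model with a single latent factor. The worst-case error over
all events vanishes if and only if $n^2/d\to0$, whereas the worst-case error in the
distribution function vanishes if and only if $n/d\to0$. Even for $n=d$, the stable tail
dependence function can be matched up to the factor $1-1/e$.

The lower bound in \eqref{main1} holds against all $m$-extendible laws, max-stable or not.
The lower bound in \eqref{main2} is proved only against extreme-value copulas, and we do
not determine the optimal constants in \eqref{main2}.

\subsection{Organization of the article and notations}
Section~\ref{sec_structure} collects spectral representations and proves the qualitative
statements. Section~\ref{sec_tv} constructs the approximation and proves \eqref{main1}.
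Section~\ref{sec_unif} proves \eqref{main2}, with separate lower bounds for bivariate and
for high-dimensional margins.

We write $[n]=\{1,\ldots,n\}$, $x^+=\max\{x,0\}$, $\max\emptyset=0$, and
$(x)_i=x\,(x-1)\cdots(x-i+1)$. The unit simplex in $\IR^d$ is $S_d$. The probability
measure of a copula $C$ is $\mu_C$. We put $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$, write
$D(\mu\|\nu)$ for the relative entropy, and apply both to copulas through their measures.
The dimensions $n$ and $d$ are always finite.

\section{The hierarchy of extendible extreme-value models}\label{sec_structure}

\subsection{Spectral representations}
The stable tail dependence function of an extreme-value copula $C$ is
$\ell(\bm x)=-\log C(e^{-x_1},\ldots,e^{-x_d})$, $\bm x\in[0,\infty)^d$. Let $\LL_d$ be the
set of the symmetric ones, which correspond to exchangeable $C$. By a \emph{generator} we
mean an exchangeable non-negative random vector $\bm Z$ with $\IE[Z_1]=1$. We use two known
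facts, see \cite{pickands,dehaan,ressel}, and \cite{ms20} for the exchangeability of
$\bm Q$.
\begin{itemize}
\item[(F1)] Each generator of length $d$ defines an element
$\ell(\bm x)=\IE[\max_j x_jZ_j]$ of $\LL_d$. Each $\ell\in\LL_d$ has a generator
$d\,\bm Q$ with $\bm Q\in S_d$. This \emph{Pickands vector} $\bm Q$ is unique in law.
\item[(F2)] Let $\Gamma_1<\Gamma_2<\ldots$ be the arrival times of a unit rate Poisson
process and, independently, let $\bm Z^{(1)},\bm Z^{(2)},\ldots$ be iid copies of a
generator of $C$. If
\begin{equation}\label{dehaan}
X_j:=\sup_{k\ge1}Z^{(k)}_j/\Gamma_k,
\end{equation}
then $(e^{-1/X_1},\ldots,e^{-1/X_d})$ has law $\mu_C$.
\end{itemize}
If the generator is bounded, the supremum in \eqref{dehaan} is almost surely attained,
because $X_j>0$ and $\Gamma_k\to\infty$. By (F1) and weak compactness of the exchangeable
laws on $S_d$, the sets $\CC_{n,d}$ are compact in the uniform distance.

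The first $n$ components of a generator $\bm Z$ generate the $n$-margin. By uniqueness in
(F1), the Pickands vector $\bm Q$ of this margin satisfies
\begin{equation}\label{margin}
\IE[\phi(\bm Q)]=\frac1n\,\IE\Big[S\,\phi\Big(\frac{Z_1}S,\ldots,\frac{Z_n}S\Big)\,
\I_{\{S>0\}}\Big],\qquad S:=Z_1+\ldots+Z_n,
\end{equation}
for bounded measurable $\phi$.

The next lemma shows that $\CC_{n,d}$ contains all $d$-extendible extreme-value copulas,
whether or not the given extension is max-stable. For infinite sequences this is stated in
the introduction of \cite{mai}.

\begin{lemma}[Extensions can be chosen max-stable]\label{lem_intrinsic}
An $n$-variate extreme-value copula lies in $\CC_{n,d}$ if and only if it is
$d$-extendible. Hence it lies in $\CC_{n,\infty}$ if and only if it is conditionally iid.
\end{lemma}
\begin{proof}
Only sufficiency needs an argument. Let $\ell$ belong to the given copula. Transform an
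exchangeable extension to a vector $(X_1,\ldots,X_d)$ with $\IP(X_j\le t)=e^{-1/t}$, and
put $M=\max_{j\le d}X_j$. For $\bm x\in[0,1]^n\setminus\{\bm 0\}$, the variable
$R=\max_{j\le n}x_jX_j$ satisfies $R\le M$ and $\IP(R>t)=1-e^{-\ell(\bm x)/t}$. Since
\[
0\le\IE[\min\{R,T\}]-\IE[R\,\I_{\{M\le T\}}]\le T\,\IP(M>T)\le d,
\]
we get $\IE[R\,\I_{\{M\le T\}}]=\ell(\bm x)\log T+O(1)$ as $T\to\infty$. Thus the
generators $\bm X\,\I_{\{M\le T\}}/\IE[X_1\I_{\{M\le T\}}]$ define elements of $\LL_d$
whose $n$-margins converge to $\ell$. The claim follows as $\CC_{n,d}$ is compact.
\end{proof}

\subsection{Embedding into the next dimension is exceptional}
For $\bm q\in S_d$, let $\ell_{\bm q}\in\LL_d$ have a uniform random permutation of
$\bm q$ as its Pickands vector. By \cite{ms20}, these functions are the extreme points of
$\LL_d$. The following lemma refines the support argument of that reference.

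\begin{lemma}[Extendible extreme points and nowhere denseness]\label{lem_generic}
Let $2\le n\le d$.
\begin{itemize}
\item[(a)] For $\bm q\in S_n$, the function $\ell_{\bm q}$ is a margin of an element of
$\LL_{n+1}$ if and only if $\bm q$ is a unit vector (independence) or
$\bm q=(1/n,\ldots,1/n)$ (comonotonicity).
\item[(b)] $\CC_{n,d+1}$ is nowhere dense in $(\CC_{n,d},\|\cdot\|_\infty)$.
\end{itemize}
\end{lemma}
\begin{proof}
Both parts use one consequence of \eqref{margin}. Let $\ell\in\LL_m$, and suppose that the
Pickands vector of its $k$-margin takes values in a finite set $F$. Then almost every
realization $\bm r\in S_m$ of the Pickands vector of $\ell$ has the following property:
each subvector of length $k$ is zero or a positive multiple of an element of $F$.

(a) Independence and comonotonicity clearly extend. Conversely, take $\bm r\in S_{n+1}$
with $r_1\le\ldots\le r_{n+1}$ such that deleting any entry leaves zero or a multiple of a
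permutation of $\bm q$. If $\bm r$ has only one positive entry, $\bm q$ is a unit vector.
Otherwise no deletion leaves zero. Then $r_1>0$, since deleting $r_1$ and deleting
$r_{n+1}$ must leave equally many zeros. Suppose $r_1<r_{n+1}$. Deleting $r_2$ shows
$\max_jq_j/\min_jq_j=r_{n+1}/r_1$. Deleting $r_1$ then shows that $r_2=r_1$, and that the
minimum occurs once less often in $\bm q$ than in $\bm r$. But deleting $r_{n+1}$ shows
that it occurs equally often. Hence $\bm r$ is constant, and so is $\bm q$.

(b) Consider finite mixtures of functions $\ell_{\bm q^{(k)}}\in\LL_d$, where the
$\bm q^{(k)}$ have positive entries and the numbers $t_{k,i}=\log(q^{(k)}_i/q^{(k)}_d)$,
$i<d$, are jointly linearly independent over the rationals. By (F1) and a perturbation of
the $\bm q^{(k)}$, their $n$-margins give a dense subset of $\CC_{n,d}$. Since
$\CC_{n,d+1}$ is closed, it suffices to show that the bivariate margin of such a mixture
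is not a margin of an element of $\LL_{d+1}$.

Let $\varphi$ be the homomorphism from the additive group generated by the $t_{k,i}$ to
$\mathbb Z/d\mathbb Z$ with $\varphi(t_{k,i})=i$. Then
$\varphi(\log(q^{(k)}_i/q^{(k)}_j))=i-j\ne0$ for distinct $i,j\in[d]$. An extension would
provide $\bm r\in S_{d+1}$ in which each non-zero pair of entries is proportional to some
$(q^{(k)}_i,q^{(k)}_j)$ with $i\neq j$. All entries of $\bm r$ would be positive, and the
$d+1$ residues $\varphi(\log(r_j/r_1))$ would be distinct modulo $d$. This is impossible.
\end{proof}

\section{The exact distance in total variation}\label{sec_tv}
From now on we fix $2\le n\le d<m\le\infty$.

\subsection{A balanced urn}
For finite $m$ write $m=a\,d+r$ with integers $a\ge1$ and $0\le r<d$. The \emph{balanced
urn} contains $a+1$ balls of each of $r$ \emph{heavy} colors and $a$ balls of each of $d-r$
\emph{light} colors. Let $I_1,\ldots,I_m\in[d]$ be the colors obtained by drawing without
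replacement. For $m=\infty$, let $I_1,I_2,\ldots$ be iid uniform on $[d]$. For $j\in[n]$ put
\[
f(j):=\min\{i:I_i=I_j\}\le j,\qquad N_j:=\{f(j)=j\}.
\]
Thus $N_j$ is the event that draw $j$ shows a new color, and
$\tau:=\tau_{n,d,m}=\IP(N_1\cap\ldots\cap N_n)$. For finite $m$,
\[
\tau_{n,d,m}=\binom mn^{-1}\sum_{h=0}^n\binom rh\binom{d-r}{n-h}(a+1)^h\,a^{n-h},
\]
which is the density of $n$-cliques in the $d$-partite Tur\'an graph on $m$ vertices. As
$m\to\infty$ it tends to $\tau_{n,d,\infty}=(d)_n/d^n$.

\begin{lemma}[A correlation inequality]\label{lem_urn}
For each partition $B_1,\ldots,B_p$ of $[n]$,
\[
\prod_{i=1}^p\IP\Big(\bigcap_{j\in B_i}N_j\Big)\ge\tau.
\]
\end{lemma}
\begin{proof}
Put $\rho_j=\IP(N_j\mid N_1\cap\ldots\cap N_{j-1})$, so that $\rho_1=1$ and
$\tau=\rho_1\cdots\rho_n$. We claim that
\begin{equation}\label{pattern}
\IP\big(N_{k+1}\mid f(1),\ldots,f(k)\big)\ge\rho_{k+1},\qquad 1\le k<n.
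\end{equation}
Successive conditioning then gives $\IP(\bigcap_{j\in B}N_j)\ge\prod_{j\in B}\rho_j$ for
all $B\subset[n]$, which implies the lemma. For $m=\infty$, \eqref{pattern} holds because
at most $k$ colors have been seen and $\rho_{k+1}=1-k/d$.

Let $m<\infty$, and let $W$ be the total number of balls, drawn or not, whose color occurs
among $I_1,\ldots,I_k$. Then $\IP(N_{k+1}\mid I_1,\ldots,I_k)=(m-W)/(m-k)$. So we must show
that $\IE[W\mid f(1),\ldots,f(k)]$ is largest when the first $k$ colors are distinct.

Suppose that $f(1),\ldots,f(k)$ prescribe $s$ colors seen exactly once and $t$ colors seen
repeatedly, so that $s+2t\le k$. Condition in addition on the identities of the repeated
colors, of which $t_1$ are heavy and $t_2$ are light. Let $H$ count the heavy colors seen
exactly once. Since $a+1\le2a$,
\[
W\le t\,(a+1)+s\,a+H\le a\,k+H.
\]
If the first $k$ colors are distinct, then $W=a\,k+H_0$, where $H_0$ counts the heavy ones.
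It remains to compare the conditional means of $H$ and $H_0$.

The conditional probability of a choice of the colors seen once is proportional to the
product of their numbers of balls. With $w=(a+1)/a$, the conditional mass functions of $H$
and $H_0$ are therefore
\[
\pi(h)\propto\binom{r-t_1}{h}\binom{d-r-t_2}{s-h}w^h,\qquad
\pi_0(h)\propto\binom rh\binom{d-r}{k-h}w^h.
\]
Their supports are the integer intervals
\[
\big[(s+t_2-d+r)^+,\ \min\{s,r-t_1\}\big]\quad\text{and}\quad
\big[(k-d+r)^+,\ \min\{k,r\}\big].
\]
As $s+t_2\le k$, each endpoint of the first is at most the corresponding endpoint of the
second. If $h$ and $h+1$ lie in both, then
\[
\frac{\pi(h+1)}{\pi(h)}=w\,\frac{r-t_1-h}{h+1}\,\frac{s-h}{d-r-t_2-s+h+1}
\le w\,\frac{r-h}{h+1}\,\frac{k-h}{d-r-k+h+1}=\frac{\pi_0(h+1)}{\pi_0(h)}.
\]
Thus $\pi_0/\pi$ is non-decreasing on the union of the supports. Hence $\pi_0$ dominates
$\pi$ stochastically, and its mean is at least that of $\pi$. This proves \eqref{pattern}.
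\end{proof}

\subsection{Resampling the generator: Construction and domination}
Let $C\in\CC_{n,d}$, and let $\bm Z=(Z_1,\ldots,Z_d)$ be a bounded generator of a
$d$-variate extension, independent of the urn. We define $C^\sharp$ as the extreme-value
copula with stable tail dependence function
\begin{equation}\label{sharp}
\ell^\sharp(\bm x):=\IE\Big[\max_{j\le n}x_j\,Z_{I_j}\Big].
\end{equation}
For every finite $k\le m$ the vector $(Z_{I_1},\ldots,Z_{I_k})$ is a generator. Hence
$C^\sharp\in\CC_{n,m}$. Given the draws, $f(j)\mapsto I_j$ is a well-defined injection from
a subset of $[n]\subset[d]$ into $[d]$, so it extends to a permutation of $[d]$.
Exchangeability of $\bm Z$ gives
\begin{equation}\label{backward}
(Z_{I_1},\ldots,Z_{I_n})\stackrel{d}{=}(Z_{f(1)},\ldots,Z_{f(n)}).
\end{equation}
On the right-hand side, a coordinate is either left alone or overwritten by one with a
smaller index. The next proof rests on this feature.

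\begin{lemma}[Domination]\label{lem_dom}
For all $C\in\CC_{n,d}$ and all Borel sets $A$ we have
$\mu_{C^\sharp}(A)\ge\tau\,\mu_C(A)$.
\end{lemma}
\begin{proof}
Define $\bm X=(X_1,\ldots,X_n)$ by \eqref{dehaan}, and let $\mathcal G$ be the
$\sigma$-algebra generated by all $\Gamma_k$ and $\bm Z^{(k)}$. Let $f_1,f_2,\ldots$ be iid
copies of $f$, independent of $\mathcal G$, and put
\[
Y_j:=\sup_{k\ge1}Z^{(k)}_{f_k(j)}/\Gamma_k,\qquad j\in[n].
\]
By (F2) and \eqref{backward}, the componentwise map $x\mapsto e^{-1/x}$ sends $\bm X$ and
$\bm Y$ to vectors with laws $\mu_C$ and $\mu_{C^\sharp}$. So we have to show
$\IP(\bm Y\in A)\ge\tau\,\IP(\bm X\in A)$. Both laws are exchangeable, and each Borel set
is a finite disjoint union of Borel subsets of coordinate permutations of
$K:=\{x_1\le\ldots\le x_n\}$. We may therefore assume $A\subset K$.

On the event $\{\bm X\in K\}$ we have, for all $j$ and $k$,
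\[
Z^{(k)}_{f_k(j)}/\Gamma_k\le X_{f_k(j)}\le X_j,
\]
and hence $\bm Y\le\bm X$. Let $B_k$ be the set of those $j\in[n]$ for which $k$ is the
smallest index attaining the supremum in \eqref{dehaan}. The non-empty $B_k$ form a
$\mathcal G$-measurable partition of $[n]$. On the event
\[
E:=\{f_k(j)=j\text{ for all }k\ge1\text{ and }j\in B_k\}
\]
we have $\bm Y\ge\bm X$. Independence of the $f_k$ and Lemma~\ref{lem_urn} yield
$\IP(E\mid\mathcal G)\ge\tau$. Consequently,
\[
\IP(\bm Y\in A)\ge\IP(\{\bm X\in A\}\cap E)\ge\tau\,\IP(\bm X\in A).\qedhere
\]
\end{proof}

\begin{example}[Resampling independence]
Let $n=d=2$, $m=\infty$ and $C(\bm u)=u_1u_2$. Then $C^\sharp$ is the Cuadras--Aug\'e
copula $\min\{u_1,u_2\}\,\max\{u_1,u_2\}^{1/2}$. Its absolutely continuous part has density
$\frac12\max\{u_1,u_2\}^{-1/2}$, whose infimum is $\tau_{2,2,\infty}=1/2$. Here $C$ is
already conditionally iid. So $C^\sharp$ need not be the best approximation of an
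individual copula, and its optimality below refers to the worst case.
\end{example}

\subsection{Impossibility of a better approximation}
The extremal example of \cite{df} is a random permutation of $d$ distinct symbols. Such a
permutation can be hidden in an extreme-value copula close to comonotonicity. We call a law
$\infty$-extendible if it is $m$-extendible for all finite $m$.

\begin{lemma}[A separating event]\label{lem_sep}
For each $\varepsilon>0$ there are $C_\varepsilon\in\CC_{n,d}$ and a Borel set
$A_\varepsilon\subset\IR^n$ such that
$\mu_{C_\varepsilon}(A_\varepsilon)\ge e^{-\varepsilon(d-1)}$, whereas
$\nu(A_\varepsilon)\le\tau$ for every $m$-extendible probability law $\nu$ on $\IR^n$.
\end{lemma}
\begin{proof}
Give $u\in(0,1)$ the color $\lfloor-\log(-\log u)/\varepsilon\rfloor$ modulo $d$, and give
all other real numbers the color $0$. Let $A_\varepsilon$ be the set of vectors whose $n$
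entries have different colors.

Let $C_\varepsilon$ be the $n$-margin generated by $Z_j=\beta\,e^{\varepsilon\Sigma(j)}$,
$j\in[d]$, where $\Sigma$ is a uniform random permutation of $[d]$ and $\beta$ normalizes
the mean. Since $\Gamma_1/\Gamma_2$ is uniform on $(0,1)$, the event
$\{\Gamma_1/\Gamma_2<e^{-\varepsilon(d-1)}\}$ has probability $e^{-\varepsilon(d-1)}$. On
this event all suprema in \eqref{dehaan} are attained at $k=1$. Then $e^{-1/X_j}$ has the
color $\lfloor\log(\beta/\Gamma_1)/\varepsilon\rfloor+\Sigma^{(1)}(j)$ modulo $d$, and
these colors are different.

Now let $m<\infty$, and let $\nu$ be the $n$-margin of an exchangeable vector of length
$m$. Given the numbers $M_1,\ldots,M_d$ of its entries of each color, the first $n$ entries
have different colors with probability $e_n(M_1,\ldots,M_d)/\binom mn$, where $e_n$ is the
elementary symmetric polynomial. As a function of two of its arguments, $e_n$ has the form
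$\alpha_2M_iM_j+\alpha_1(M_i+M_j)+\alpha_0$ with $\alpha_2\ge0$. So it does not decrease
when a pair with $M_i\ge M_j+2$ is replaced by $M_i-1$ and $M_j+1$. The balanced urn is
thus a maximizer, and $\nu(A_\varepsilon)\le\tau$. The case $m=\infty$ follows by passing
to the limit.
\end{proof}

\begin{theorem}[Exact distances within the hierarchy]\label{thm_tv}
For $2\le n\le d<m\le\infty$,
\[
\sup_{C\in\CC_{n,d}}\ \inf_{C'\in\CC_{n,m}}\TV(C,C')=1-\tau_{n,d,m},\qquad
\sup_{C\in\CC_{n,d}}\ \inf_{C'\in\CC_{n,m}}D(C\|C')=-\log\tau_{n,d,m}.
\]
The choice $C'=C^\sharp$ satisfies both upper bounds. Both identities remain true if the
infimum is taken over all $m$-extendible laws on $\IR^n$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem_dom}, $\mu_C(A)-\mu_{C^\sharp}(A)\le1-\tau$ for all $A$, and
$\mathrm d\mu_C/\mathrm d\mu_{C^\sharp}\le1/\tau$. This gives the upper bounds. For the
lower bounds, let $\nu$ be $m$-extendible and put $p=\mu_{C_\varepsilon}(A_\varepsilon)$.
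Lemma~\ref{lem_sep} gives $\TV(\mu_{C_\varepsilon},\nu)\ge p-\tau$. Together with the data
processing inequality for the partition $\{A_\varepsilon,A_\varepsilon^c\}$, it also gives
\[
D(\mu_{C_\varepsilon}\|\nu)\ge p\log(p/\tau)+(1-p)\log(1-p).
\]
These bounds do not depend on $\nu$, and $p\to1$ as $\varepsilon\downarrow0$.
\end{proof}

\begin{example}[The bivariate case]
The worst-case total variation distance from an exchangeable bivariate extreme-value copula
to the $3$-extendible ones is $1/3$. To the conditionally iid ones it is $1/2$.
\end{example}

\section{The order of the uniform distance}\label{sec_unif}
The copulas $C_\varepsilon$ converge uniformly to the comonotonicity copula, which is
conditionally iid. The uniform distance therefore calls for different arguments.

\begin{theorem}[Sharp order of the uniform distance]\label{thm_unif}
There is a universal constant $c>0$ such that the following holds for all
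$2\le n\le d<m\le\infty$.
\begin{itemize}
\item[(a)] Put $\kappa:=\max\{1-(n-1)(1/d-1/m),\ 1-1/e\}$. Every $C\in\CC_{n,d}$ satisfies
\[
C\le C^\sharp\le C^{\kappa},\qquad
\|C-C^\sharp\|_\infty\le\frac{n-1}{e-1}\,\Big(\frac1d-\frac1m\Big).
\]
\item[(b)] Some $C\in\CC_{n,d}$ satisfies $\|C-C'\|_\infty\ge c\,n\,(1/d-1/m)$ for all
$C'\in\CC_{n,m}$.
\end{itemize}
\end{theorem}

\begin{remark}[A dimension-free comparison]
Take $n=d$ and $m=\infty$ in (a). Then every exchangeable extreme-value copula $C$
satisfies $C\le C^\sharp\le C^{1-1/e}$ with $C^\sharp$ conditionally iid. The factor
$1-1/e$ is familiar from the correlation gap of monotone submodular functions, see
\cite{adsy}, which expresses the same phenomenon. We give a direct proof.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm_unif}(a)]
Let $\ell$ belong to $C$. By symmetry it suffices to consider $x_1\ge\ldots\ge x_n\ge0$.
Then $x_j\le x_{f(j)}$, so \eqref{backward} gives
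\[
\ell^\sharp(\bm x)=\IE\big[\max\{x_jZ_j:j\in[n],\ f(j)=j\}\big]\le\ell(\bm x).
\]
Put $\Delta_j=(x_jZ_j-\max_{i<j}x_iZ_i)^+$. For $B\subset[n]$ we have
$\max_{j\in B}x_jZ_j\ge\sum_{j\in B}\Delta_j$, with equality for $B=[n]$. Indeed,
restricting the inner maximum to $i\in B$ can only increase $\Delta_j$, and the resulting
sum telescopes. By exchangeability,
\[
\IE[\Delta_{j+1}]\le\IE\big[(x_jZ_{j+1}-\max_{i<j}x_iZ_i)^+\big]=\IE[\Delta_j],
\]
and $\IP(N_{j+1})\le\IP(I_{j+1}\notin\{I_2,\ldots,I_j\})=\IP(N_j)$. Chebyshev's sum
inequality now yields
\[
\ell^\sharp(\bm x)\ge\sum_{j=1}^n\IP(N_j)\,\IE[\Delta_j]\ge\bar\kappa\,\ell(\bm x),\qquad
\bar\kappa:=\frac1n\sum_{j=1}^n\IP(N_j).
\]

We check that $\bar\kappa\ge\kappa$. With $p=\IP(I_1=I_2)$, a union bound gives
$\bar\kappa\ge1-(n-1)\,p/2$. We have $p=1/d$ for $m=\infty$, and for finite $m$
\[
p=\frac{a\,(m-d+r)}{m\,(m-1)}\le2\,\Big(\frac1d-\frac1m\Big).
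\]
Here we used $a\le(m-1)/d$ and $r\le m-d$ if $r\ge1$, and $a\le2(m-1)/d$ if $r=0$. This
proves $\bar\kappa\ge1-(n-1)(1/d-1/m)$.

Next, $n\bar\kappa$ is the mean number of colors seen in $n$ draws. For an urn with $m$
balls and color counts $M_1,\ldots,M_d$, this mean is
$\sum_i\{1-\binom{m-M_i}n/\binom mn\}$. Each summand is concave in $M_i$, so the balanced
urn is a maximizer. Filling the urn with iid uniform colors produces iid uniform draws.
Hence, for finite and infinite $m$,
\[
\bar\kappa\ge\frac1n\sum_{j=0}^{n-1}\Big(1-\frac1d\Big)^j
\ge\frac1d\sum_{j=0}^{d-1}\Big(1-\frac1d\Big)^j=1-\Big(1-\frac1d\Big)^d\ge1-\frac1e.
\]
Thus $\kappa\,\ell\le\ell^\sharp\le\ell$, which means $C\le C^\sharp\le C^\kappa$. The
uniform bound follows because, for $t\ge0$,
\[
e^{-\kappa t}-e^{-t}\le(1-\kappa)\,t\,e^{-\kappa t}\le\frac{1-\kappa}{e\,\kappa}
\le\frac{1-\kappa}{e-1}.\qedhere
\]
\end{proof}

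For the lower bounds we pass from copulas to stable tail dependence functions. On $S_n$
these take values in $[0,1]$, where $|e^{-s}-e^{-t}|\ge|s-t|/e$. By homogeneity, any two
$n$-variate extreme-value copulas satisfy
\begin{equation}\label{transfer}
|\ell(\bm x)-\ell'(\bm x)|\le e\,(x_1+\ldots+x_n)\,\|C-C'\|_\infty.
\end{equation}

\subsection{Bivariate margins: A Fourier inequality}
For $\xi\in\IR$ and $q\in(0,1)$ put
\[
h_\xi(q):=2\sqrt{q\,(1-q)}\,\cos\Big(\xi\log\frac q{1-q}\Big),\qquad h_\xi(0):=h_\xi(1):=0.
\]
Let $\bm Z$ be a generator of finite length $k\ge2$, and let $(Q,1-Q)$ be the Pickands
vector of its bivariate margin. With $0^{1/2+\mathrm i\xi}:=0$, expanding the square and
using \eqref{margin} gives
\begin{equation}\label{fourier}
0\le\IE\Big[\Big|\sum_{j=1}^kZ_j^{1/2+\mathrm i\xi}\Big|^2\Big]
=k+k\,(k-1)\,\IE[h_\xi(Q)].
\end{equation}
This adapts the standard argument for the lower bound $-1/(k-1)$ on exchangeable
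correlations, see \cite{aldous}.

\begin{lemma}[Bivariate case: Lower bound]\label{lem_biv}
There is a universal $c_2>0$ with the following property. For every $d\ge2$ there is
$C\in\CC_{2,d}$ such that $\|C-C'\|_\infty\ge c_2\,(1/d-1/m)$ whenever $d<m<\infty$ and
$C'\in\CC_{2,m}$.
\end{lemma}
\begin{proof}
For $d\ge3$ put $k_1=\lfloor d/3\rfloor$, $k_2=d-k_1$,
$\lambda=(k_2/k_1)^2\in[4,16]$ and $\xi=\pi/\log\lambda$. Let $\bm Z$ be a uniform random
arrangement of $k_1$ entries equal to $k_2/k_1$ and $k_2$ entries equal to $k_1/k_2$. This
is a generator. The two groups contribute to the sum in \eqref{fourier} with the same
modulus $\sqrt{k_1k_2}$ and opposite phases. Hence $\IE[h_\xi(Q)]=-1/(d-1)$. For $d=2$,
let $\bm Z$ be a uniform random arrangement of $2/5$ and $8/5$, and put $\xi=\pi/\log4$.
Then $\IE[h_\xi(Q)]=-4/5$. In all cases $0<\xi<3$ and $Q\in J:=[1/17,16/17]$. Let $C$ be
the bivariate margin generated by $\bm Z$.

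If $Q'$ belongs to $C'\in\CC_{2,m}$, then $\IE[h_\xi(Q')]\ge-1/(m-1)$ by \eqref{fourier}.
For all $d\ge2$ it follows that
\[
\IE[h_\xi(Q')]-\IE[h_\xi(Q)]\ge\frac35\,\Big(\frac1d-\frac1m\Big).
\]
Since $h_\xi$ is not smooth at $0$ and $1$, we replace it by a smooth majorant. Fix a
smooth function $\eta:[0,1]\to[0,1]$ which equals one on $J$ and vanishes near $0$ and $1$.
Put $g=\eta\,h_\xi+1-\eta$. Then $g\ge h_\xi$, with equality on $J$. Moreover,
$\int_0^1|g''|\le K$ for a constant $K$ that does not depend on $\xi\in[0,3]$. We have
\[
g(q)=g(0)+g'(0)\,q+\int_0^1g''(y)\,(q-y)^+\,\mathrm dy,\qquad
\ell(1-y,y)=y+2\,\IE[(Q-y)^+],
\]
and likewise for $\ell'$ and $Q'$. Using $\IE[Q]=\IE[Q']$ and \eqref{transfer}, we obtain
\begin{align*}
\frac35\,\Big(\frac1d-\frac1m\Big)&\le\IE[g(Q')]-\IE[g(Q)]\\
&=\frac12\int_0^1g''(y)\,\{\ell'(1-y,y)-\ell(1-y,y)\}\,\mathrm dy
\le\frac{e\,K}2\,\|C-C'\|_\infty.\qedhere
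\end{align*}
\end{proof}

\subsection{Multivariate margins: Shocks of a fixed size}
To gain the factor $n$ we use a Marshall--Olkin model in which every shock hits the same
number of the $d$ components. In a margin of a larger exchangeable model this number has to
fluctuate. The task is to detect these fluctuations from $n$ components only.

\begin{lemma}[Multivariate case: Lower bound]\label{lem_mult}
For $9\le n\le d$ there is $C\in\CC_{n,d}$ such that
$\|C-C'\|_\infty\ge10^{-7}\,n\,(1/d-1/m)$ whenever $d<m<\infty$ and $C'\in\CC_{n,m}$.
\end{lemma}
\begin{proof}
Put $N=d-1$, $b=\lfloor(n-1)/4\rfloor$ and $k_0=\lfloor N/(4b)\rfloor$. Then
\[
b\ge2,\qquad b\ge n/6,\qquad 1\le k_0\le N/8,\qquad k_0\ge N/(8b).
\]
Let $C$ be the $n$-margin generated by $d/(k_0+1)$ times the indicator vector of a uniform
random subset of $[d]$ of size $k_0+1$. Let $\bm Z'$ be a generator of length $m$ whose
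$n$-margin is $C'$. Denote by $\theta_j$ and $\theta'_j$ the values of the two stable tail
dependence functions at a vector with $j$ ones and $n-j$ zeros.

\smallskip
\emph{Step 1: Reduction to a counting variable.}
The measure
$\tilde\IP(\mathrm d\omega,\mathrm dy)=\I_{\{0<y<Z'_1(\omega)\}}\,\IP(\mathrm d\omega)\,\mathrm dy$
is a probability measure. Under it, the indicators $B_j=\I_{\{Z'_j>y\}}$, $2\le j\le m$,
are exchangeable. Put $L=B_2+\ldots+B_d$ and $v_i(k)=(N-k)_i/(N)_i$. For $1\le i\le b$,
\begin{equation}\label{incr}
\theta'_{i+1}-\theta'_i=\IE\Big[\Big(Z'_1-\max_{2\le j\le i+1}Z'_j\Big)^+\Big]
=\tilde\IP(B_2=\ldots=B_{i+1}=0)=\tilde\IE[v_i(L)].
\end{equation}
For the generator of $C$ the same construction gives $L=k_0$ almost surely. Hence
$\theta_{i+1}-\theta_i=v_i(k_0)$.

\smallskip
\emph{Step 2: The variable $L$ cannot concentrate at $k_0$.}
With $\rho=(m-d)/(m-2)\in[1-d/m,1]$ we claim that
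\begin{equation}\label{spread}
\tilde\IE\big[\min\{(L-k_0)^2,k_0^2\}\big]\ge\rho\,k_0/60.
\end{equation}
It suffices to prove this conditionally on $B_2+\ldots+B_m$, and all expectations in this
step are conditional ones. Then $L$ is hypergeometric with population size $m-1$ and sample
size $N$. If $\nu$ is its mean, its variance is $s^2=\rho\,\nu\,(1-\nu/N)$. Put $Y=L-k_0$
and $V=\tilde\IE[Y^2]=s^2+(\nu-k_0)^2$. If $|\nu-k_0|\ge k_0/2$, then $V\ge k_0^2/4$.
Otherwise $k_0/2\le\nu\le N/2$, and $s^2\ge\rho\,k_0/4$. In both cases $V\ge\rho\,k_0/4$.

Every hypergeometric law is the law of a sum of independent Bernoulli variables, see
\cite{vm}. Its fourth central moment is therefore at most $3s^4+s^2$, and
\[
\tilde\IE[Y^4]\le8\,\{3s^4+s^2+(\nu-k_0)^4\}\le24\,V^2+8\,V.
\]
By the Cauchy--Schwarz inequality,
\[
\tilde\IE[\min\{Y^2,k_0^2\}]\ge k_0^2\,\tilde\IE\Big[\frac{Y^2}{Y^2+k_0^2}\Big]
\ge\frac{k_0^2\,V^2}{\tilde\IE[Y^4]+k_0^2\,V}\ge\frac{k_0^2\,V}{24\,V+8+k_0^2}.
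\]
The last expression increases in $V$. At $V=\rho\,k_0/4$ its denominator is at most
$15\,k_0^2$. This proves \eqref{spread}.

\smallskip
\emph{Step 3: A test function.}
We find $\gamma\in[1,b]$ such that $\psi(k):=\sum_{i=1}^b(i-\gamma)\,v_i(k)$ satisfies
\begin{equation}\label{well}
\psi(k)-\psi(k_0)\ge\frac{b^4}{288\,N^2}\,\min\{(k-k_0)^2,k_0^2\},\qquad k=0,\ldots,N.
\end{equation}
For $0\le k<N$ define
\[
w_i(k):=v_i(k)-v_i(k+1)=\frac iN\,\frac{(N-1-k)_{i-1}}{(N-1)_{i-1}}\ge0,\qquad
W(k):=\sum_{i=1}^bw_i(k)\ge\frac1N.
\]
Let $\mu(k)$ and $\sigma^2(k)$ be the mean and the variance of the law on $[b]$ with
weights $w_i(k)/W(k)$. For $k\le N-2$ we have $w_i(k+1)=w_i(k)\,(N-k-i)/(N-k-1)$. Summing
over $i$ shows $N-k-\mu(k)>0$, and computing the mean gives
\begin{equation}\label{tilt}
\mu(k)-\mu(k+1)=\frac{\sigma^2(k)}{N-k-\mu(k)}\ge\frac{\sigma^2(k)}N\ge0.
\end{equation}

Now let $k\le2k_0$. The quotient $(N-1-k)_{i-1}/(N-1)_{i-1}$ is the probability that $i-1$
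draws without replacement from $N-1$ objects miss $k$ marked ones. By a union bound it is
at least $1-2k_0(b-1)/(N-1)\ge1/2$. Thus $i/(2N)\le w_i(k)\le i/N$. In particular,
$w_i(k)/W(k)$ is at least half of the probability weight $2i/(b(b+1))$, and the law with
the latter weights has variance $(b+2)(b-1)/18\ge b^2/18$. Therefore
\begin{equation}\label{low}
W(k)\ge\frac{b^2}{4N},\qquad\sigma^2(k)\ge\frac{b^2}{36},\qquad 0\le k\le2k_0.
\end{equation}

Choose $\gamma=(\mu(k_0-1)+\mu(k_0))/2$. Since
$\psi(k+1)-\psi(k)=W(k)\,(\gamma-\mu(k))$, it follows from \eqref{tilt} that $\psi$ is
non-increasing on $\{0,\ldots,k_0\}$ and non-decreasing on $\{k_0,\ldots,N\}$. By
\eqref{tilt} and \eqref{low},
\[
|\psi(k+1)-\psi(k)|\ge\frac{b^4}{144\,N^2}\,\Big|k-k_0+\frac12\Big|,\qquad0\le k<2k_0.
\]
Summation gives \eqref{well} for $k\le2k_0$, and monotonicity gives it for $k>2k_0$.

\smallskip
\emph{Step 4: Comparison.}
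Put $\delta=\|C-C'\|_\infty$ and $\epsilon_j=\theta'_j-\theta_j$. Then $\epsilon_1=0$, and
$|\epsilon_j|\le e\,j\,\delta$ by \eqref{transfer}. From \eqref{incr} and summation by parts,
\[
\tilde\IE[\psi(L)]-\psi(k_0)=\sum_{i=1}^b(i-\gamma)(\epsilon_{i+1}-\epsilon_i)
=(b-\gamma)\,\epsilon_{b+1}-\sum_{i=2}^b\epsilon_i\le2\,e\,b^2\,\delta.
\]
Combining this with \eqref{spread} and \eqref{well}, we arrive at
\[
\delta\ge\frac{b^2\,\rho\,k_0}{34560\,e\,N^2}\ge\frac{b\,\rho}{276480\,e\,N}
\ge10^{-7}\,n\,\Big(\frac1d-\frac1m\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_unif}(b)]
Let $m<\infty$. For $n\ge9$ apply Lemma~\ref{lem_mult}. For $n\le8$ take the $n$-margin of
the $d$-variate model in Lemma~\ref{lem_biv}, and note that passing to bivariate margins
does not increase the uniform distance. So $c=\min\{c_2/8,10^{-7}\}$ works. The chosen
copulas do not depend on $m$, and $\CC_{n,\infty}\subset\CC_{n,m}$ for every finite $m$.
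Letting $m\to\infty$ settles the remaining case.
\end{proof}

\section{Conclusion}
The proper inclusion found in \cite{ms20} is the first step of a strictly decreasing chain.
We have computed the distance between any two members of this chain exactly in total
variation and in relative entropy, and up to universal constant factors in the uniform
distance. In particular, the finite de Finetti theorem holds within the class of
extreme-value copulas with the same optimal total variation constant as for arbitrary
exchangeable laws. The optimal constants for the uniform distance remain open.

\end{document}
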